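# Detection boundaries for Markov chain mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest detectable departure from a continuous-time Markov chain is determined when $n$ paths are observed and the alternative adds a second component with unknown speeds. The squared Hellinger distance at the boundary is $\kappa\log\log n/(2n)$, where $\kappa$ is an explicit multiple of $1/2$ depending only on the transition graph. This is proved for every graph over the range of speeds on which the score satisfies a Lindeberg condition. For acyclic graphs, and for complete graphs on at least three states, it is proved with no restriction on the speeds. For symmetric graphs $\kappa$ is given by the fractional matching number, and in general it is NP-hard to compute. When $d\ge3$ states are all linked and can lead to absorption, as in models of bond ratings, $\kappa=d/2$, whereas the log-likelihood ratio test needs a constant of at least $d-1$.

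*Keywords:* Markov chain, mixture model, detection boundary, adaptive testing

## 1. Introduction

A population of Markov chains may conceal a subpopulation that moves through the same states at different speeds. Frydman (2005) proposed such a mixture for bond ratings and tested it against a single chain with the log-likelihood ratio test (LRT). Frydman and Surya (2021) give extensions and further applications.

Fitzpatrick and Stewart (2021) showed that the LRT statistic diverges under the null hypothesis in this model, as Hartigan (1985) had found for normal mixtures. For two states, one of them absorbing, they obtained a Gumbel limit after centring by $\log\log n$, building on Liu, Pasarica and Shao (2003). These results concern calibration. We ask instead how faint the second component can be and still be found by *some* test that does not know its speeds, and whether the LRT finds it.

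For other models, Azaïs, Gassiat and Mercadier (2006) showed that a large parameter set can destroy the power of the LRT against contiguous alternatives. Hall and Stewart (2005), the closest earlier work, showed that for normal location mixtures the LRT pays an iterated logarithm. A similar price for adaptation is known in nonparametric testing (Spokoiny, 1996). The sparse mixture boundaries of Ingster (1997), Donoho and Jin (2004), Cai and Wu (2014) and Kotekal (2021) give the critical power of $n$, a scale on which this price is invisible. We know of no earlier detection boundary for the present model.

We prove three results. The first gives the exact price for every transition graph, over the range of speeds on which the score is approximately normal. The second removes this restriction for acyclic and complete graphs, which correspond to the two-state model and to the rating model with all transitions allowed. The third shows that in the latter model, with $d$ ratings, the LRT asymptotically needs at least $2-2/d$ times as many paths as the best test.

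Section 2 formulates the problem and gives two general lemmas. Sections 3, 4 and 5 state and prove the three results in turn, and Section 6 discusses their scope.

## 2. Formulation of the detection problem

### 2.1 The model; detection boundaries

Let $V=\{1,\dots,d\}$ be the non-absorbing states of a finite chain, which may also have absorbing states. The jump probabilities $\gamma_{jk}$, with $\gamma_{jj}=0$, are common to both components. The *transition graph* $G$ has vertex set $V$ and an arc $j\to k$ whenever $\gamma_{jk}>0$. A *cycle* is a simple directed cycle, possibly of length two.

A component has parameter $\theta=(\alpha,\beta)\in\Theta$, where $\alpha$ is an initial distribution on $V$ and $\beta\in[0,\infty)^d$ gives the exit rates. A path observed on $[0,T]$ has initial state $z$, makes $M$ jumps and has sojourn times $\xi_0,\dots,\xi_M$ with sum $T$. It makes $n_{jk}$ jumps from $j$ to $k$, leaves $j$ a total of $N_j$ times and spends time $\tau_j$ there. With respect to counting measure on state sequences and Lebesgue measure on the sojourn times, its density is (Albert, 1962)
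$$f_\theta=\alpha_z\prod_{j,k}\gamma_{jk}^{n_{jk}}\prod_{j\in V}\beta_j^{N_j}e^{-\beta_j\tau_j}.$$
From $n$ independent paths we test $f_0=f_{\theta_0}$ against $g=(1-p)f_0+pf_\theta$. Here $\theta_0$ is known and has positive entries, while $p\in[0,1]$ and $\theta$ are unknown.

Throughout, $L=\log n$, $u=\log\log n$, and $n$ is large. The constant $C$, and those implied by $\lesssim$, may change from line to line. They never depend on $n$, $p$ or $\theta$, and all $o(1)$ terms are uniform. Unless stated otherwise, norms are in $L^2(P_0)$. Put
$$r_\theta=f_\theta/f_0,\qquad v_\theta=\|r_\theta-1\|^2,\qquad s_\theta=(r_\theta-1)/\sqrt{v_\theta},\qquad \psi(y)=\sqrt{1+y}-1 .$$
The Hellinger distance from $g$ to $f_0$ is $h(p,\theta)=\|\psi(p(r_\theta-1))\|$, which increases with $p$.

**Definition (Detection Boundary).** Given sets $\Theta_n'\subseteq\Theta$, consider the alternatives with $\theta\in\Theta_n'$ and
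$$2n\,h^2(p,\theta)\ge c\log\log n .$$
The constant $c$ is *detectable* if some tests have size tending to 0 and power tending to 1 uniformly over these alternatives. It is *undetectable* if, for all tests, the infimum of the power exceeds the size by at most $o(1)$. The *detection boundary* is $c^*$ if every $c>c^*$ is detectable and every $c<c^*$ is undetectable.

**Definition (Effective Range).** The *effective range* is
$$\Theta_n=\left\{\theta\ne\theta_0:\ E_0\big[s_\theta^2;\ |s_\theta|>\sqrt n/u\big]\le 1/u\right\}.$$

This is a Lindeberg condition on the standardised score. In the two-state model it admits rates up to order $n/u^2$, and so contains the interval that produces the Gumbel limit of Fitzpatrick and Stewart.

We record some elementary facts. The probabilities $\alpha_j$ of starting at $j$, and $\alpha_je^{-\beta_jT}$ of starting and staying there, determine $\theta$ smoothly near $\theta_0$. Hence $\int|f_\theta-f_0|\gtrsim\min(1,|\theta-\theta_0|)$, and
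$$\min(1,|\theta-\theta_0|)\lesssim\sqrt{v_\theta},\qquad p\min(1,|\theta-\theta_0|)\lesssim h(p,\theta).\tag{1}$$
Fix a small closed ball $\mathcal U$ around $\theta_0$. On it, $1/r_\theta$, $r_\theta$ and the first two derivatives of $r_\theta$ are bounded by $e^{C(M+1)}$. Since $M$ is stochastically dominated by a Poisson variable, the scores $s_\theta$ with $\theta\in\mathcal U$ are bounded in $L^4$ and totally bounded in $L^2$.

Finally, $|\psi(y)-y/2|\le\min(|y|,y^2)$. So for $\theta\in\Theta_n$ and $\delta=p\sqrt{v_\theta}\lesssim\sqrt{u/n}$,
$$\|\psi(\delta s_\theta)-\delta s_\theta/2\|=o(\delta),\qquad 4h^2(p,\theta)\sim p^2v_\theta.\tag{2}$$

### 2.2 Tests built from nets

Fix $c$. In proving detectability we may ignore those $\theta$ with $2nh^2(1,\theta)<cu$. For the others, define $p_\theta$ by $2nh^2(p_\theta,\theta)=cu$ and put $y_\theta=p_\theta(r_\theta-1)$. The following is the net argument of Le Cam (1973), with attention to the constant.

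**Lemma 1.** *Let $k<c$. Suppose that, for each fixed $\varepsilon>0$, the set $\{\psi(y_\theta):\theta\in\Theta_n'\}$ has an $\varepsilon\sqrt{u/n}$-net of size at most $L^{k+o(1)}$. Then $c$ is detectable over $\Theta_n'$.*

*Proof.* Let $J(x,\phi)=x^2\phi-e^\phi+1$ for $x\ge0$. Its maximiser over $\phi\in[-2,2]$ is $\phi(x)$, the value $2\log x$ clipped to that interval. The maximum is nonnegative, is asymptotic to $2(x-1)^2$ as $x\to1$, and by differentiation is at least $2(x-1)^2$ for $x\ge1$. Moreover
$$J(x,\phi(x))-J(x,\phi(x'))\le(x^2-x'^2)(\phi(x)-\phi(x'))\lesssim(x-x')^2 .$$

Put $x_\theta=\sqrt{1+y_\theta}$. By (1), the event $\{y_\theta<-n^{-1/4}\}$ is empty if $\theta\notin\mathcal U$. If $\theta\in\mathcal U$, it contributes $o(u/n)$ to $h^2$, by the $L^4$ bound. We may take the net points in the set. If $\theta'$ gives the point nearest to $\theta$ and $\phi=\phi(x_{\theta'})$, it follows that
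$$nE_0J(x_\theta,\phi)\ge(c-C\varepsilon^2-o(1))u .\tag{3}$$

Choose $k<c'<c$, and then $\varepsilon$ small. Reject if $W=\sum_i\phi(X_i)-nE_0(e^\phi-1)$ exceeds $c'u$ at some net point. Since $E_0e^W\le1$, the size is at most $L^{k-c'+o(1)}$.

The mean of $W$ is affine in $p$. It is nonpositive at $p=0$ and equals the left side of (3) at $p_\theta$. At $p=bp_\theta$ with $b\ge1$, it is therefore at least $b$ times that left side. The variance is at most $2bnE_0[(1+\psi(y_\theta)^2)\phi^2]\lesssim bu$. Chebyshev's inequality completes the proof. ∎

### 2.3 A covering lemma

Let $\Phi$ be a positive function with $1\le(\log\Phi)'\le2$, and put $\Phi(-\infty)=0$. The next proof adapts Minty's (1962) parametrisation of a monotone map.

**Lemma 2.** *Let $D$ be the union of disjoint blocks $D_1,\dots,D_b$. Consider a family of functions*
$$\ell(x)=a_i+\ell_0(x)+\sum_{k=1}^m\ell_k(t_k,x),\qquad x\in D_i,$$
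*indexed by $a_i\in[-\infty,\infty)$ and $t_k\in[0,1]$, with $\int_D\Phi(\ell)\,dP_0\le C$. Suppose that the first two derivatives of $\ell_k$ in $t_k$ are bounded in absolute value by $K_k\ge1$. Then the functions $\sqrt{\Phi(\ell)}\,1_D$ have an $\varepsilon$-net of size $C'\prod_k\sqrt{K_k}$, where $C'$ depends only on $\varepsilon,b,m,C$.*

*Proof.* Rescale $\Phi$ so that $C=1$. Lower each $a_i$ until the mass $\int_{D_i}\Phi(\ell)\,dP_0$ is a multiple of $\varepsilon^2$. This moves $\sqrt{\Phi(\ell)}$ by at most $\varepsilon\sqrt b$. We may therefore fix all the block masses and discard the blocks of mass zero.

Let $m_k=\int_D(\partial\ell_k/\partial t_k)\Phi(\ell)\,dP_0$ and $\zeta_k=m_k+2K_kt_k\in[-K_k,3K_k]$. For two members, with $\Delta=t-t'$,
$$\begin{aligned}2\int_D\big(\sqrt{\Phi(\ell)}-\sqrt{\Phi(\ell')}\big)^2dP_0&\le\int_D(\ell-\ell')(\Phi(\ell)-\Phi(\ell'))\,dP_0\\&\le\sum_k\big\{\Delta_k(m_k-m_k')+K_k\Delta_k^2\big\}\le\sum_k\frac{(\zeta_k-\zeta_k')^2}{4K_k}.\end{aligned}$$
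The first step uses $(\log x-\log y)(x-y)\ge4(\sqrt x-\sqrt y)^2$. In the second, the $a_i$ cancel because the masses agree, and we apply Taylor's theorem at $t$ and at $t'$. It remains to cut the range of each $\zeta_k$ into intervals of length $\varepsilon\sqrt{K_k}$ and rescale $\varepsilon$. ∎

## 3. The detection boundary for an arbitrary transition graph

For $F\subseteq V$, let $\operatorname{ac}(F)$ be the number of vertices of $G-F$ that lie on no cycle of $G-F$. Define
$$\kappa(G)=\frac d2+\frac12\max_{F\subseteq V}\{\operatorname{ac}(F)-|F|\}.$$
In words, we freeze the states in $F$. Each remaining state then scores $1/2$ if it can still be revisited and $1$ if it cannot, and $\kappa(G)$ is the best total.

**Theorem 1.** *For every transition graph $G$, the detection boundary over the effective range is $\kappa(G)$.*

Thus the boundary does not depend on $T$, on $\theta_0$, or on the sizes of the nonzero jump probabilities. Some values for $d\ge2$ are as follows.

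| Graph | $\kappa(G)$ |
|---|---|
| acyclic | $d$ |
| one directed cycle | $d-1$ |
| birth and death | $\lceil d/2\rceil$ |
| complete | $d/2$ |

If every arc can be reversed, $\operatorname{ac}(F)$ counts the isolated vertices of $G-F$. The fractional Berge–Tutte formula (Scheinerman and Ullman, 1997, Chapter 2) then says exactly that $d-\kappa(G)$ is the fractional matching number.

In general, computing $\kappa$ is NP-hard. Write $\operatorname{fvs}(G)$ for the least number of vertices that meet every cycle. Given a graph $G_0$ on $d_0$ vertices, form $G$ by subdividing each arc with $2d_0$ new vertices. Leaving a cycle in $G-F$ now loses more than $d_0$ points. Hence $d-\kappa(G)=\operatorname{fvs}(G_0)$, which is NP-hard to compute (Karp, 1972).

We prove undetectability in Section 3.1 and detectability in Sections 3.2 and 3.3.

### 3.1 Alternatives that cannot be detected

Take a maximising $F$ and set $\beta=0$ on it. Order the strongly connected components $V_1,\dots,V_m$ of $G-F$ so that no arc leads to a later one. Let $\kappa_i=1$ if $|V_i|=1$ and $\kappa_i=|V_i|/2$ otherwise, so that $\sum\kappa_i=\kappa(G)$. Fix $z_i\in V_i$, and put $K_i=L/u^{3(m+1-i)}$ for $0\le i\le m$.

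Let $\rho(t)$ be the likelihood ratio on $[0,t]$ given the initial state, and let $M(t)$ count the jumps. Write $E_z$ for null expectation from $z$. As $\rho$ vanishes once a state in $F$ is left, from $z_i$ it depends only on the rates in $V_1,\dots,V_i$. We choose these rates in turn, maintaining
$$E_z\big[\rho(t)^2e^{M(t)}\big]\le e^{CK_i}\qquad(t\le T,\ z\in F\cup V_1\cup\dots\cup V_i).\tag{4}$$
This is immediate for $i=0$.

**Lemma 3.** *Given earlier rates satisfying (4) at stage $i-1$, there are $L^{\kappa_i-o(1)}$ choices of rates on $V_i$ that satisfy (4) at stage $i$. They have $\log\beta_j\le K_i$ if $|V_i|=1$, and $\log\beta_j\le Cu$ otherwise. For paths from $z_i$, the ratios $\rho=\rho(T)$ and $\rho'$ of distinct choices satisfy*
$$\|\rho\|\ge L,\qquad\langle\rho,\rho'\rangle\lesssim L^{-1}\|\rho\|\|\rho'\|.$$

*Proof.* For $k\in V_i$ put $H_k(t)=\sum_{l\notin V_i}\gamma_{kl}E_l\rho(t)^2$. This is at most $e^{CK_{i-1}}$, and it is nondecreasing because $\rho$ is a martingale. Let $A=A(\beta,\beta')$ be the matrix on $V_i$ with off-diagonal entries $\beta_j\beta_j'\gamma_{jk}/\beta_{0j}$ and diagonal entries $\beta_{0j}-\beta_j-\beta_j'$. Splitting at the exit time from $V_i$ gives
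$$\langle\rho,\rho'\rangle=\sum_k[e^{TA}]_{z_ik}+\sum_k\frac{\beta_k\beta_k'}{\beta_{0k}}\int_0^T[e^{sA}]_{z_ik}H_k(T-s)\,ds .\tag{5}$$

*A single state $j$.* Here $H_j\ge1$, and (5) equals $e^{(\beta_{0j}-\beta-\beta')T}+\beta\beta'Q(\beta+\beta')$, where
$$Q(x)=\beta_{0j}^{-1}\int_0^Te^{(\beta_{0j}-x)s}H_j(T-s)\,ds .$$
The function $Q$ is continuous and decreasing, and $1\lesssim xQ(x)\le e^{CK_{i-1}}$ for $x\ge1$. Monotonicity of $H_j$ gives $Q(x)\lesssim Q(2x)$.

As $\log\beta$ runs through $[K_i/2,K_i]$, $\log Q(2\beta)$ falls by at least $K_i/3$. Choose $\lfloor K_i/(6u)\rfloor$ rates at which its values are $2u$ apart. Then $\|\rho\|^2\ge\beta^2Q(2\beta)\gtrsim\beta$, and for $\beta<\beta'$,
$$Q(\beta+\beta')\lesssim Q(2\beta')\le e^{-u}\sqrt{Q(2\beta)Q(2\beta')}.$$
This gives both inequalities of the lemma. Conditioning on the first jump gives (4).

*Two or more states.* Write $K=K_i$. Let $\mathcal W$ be the space of vectors on $V_i$ that sum to zero round every cycle in $V_i$. Choose a set $S$ of coordinates for which restriction $\mathcal W\to\mathbb R^S$ is bijective, and let $\omega\in\mathcal W$ equal 3 on $S$. Every cycle contains a state with $\omega_k\le0$.

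Let $\mathcal Y$ be the set of vectors $y$ with $\max y-\min y\le1$ for which $(e^{y_j}\gamma_{jk})_{j,k\in V_i}$ has Perron root 1. It is bounded, and each vector with $\max y-\min y\le1$ can be moved into it by adding a constant to all coordinates. So we can choose $\gtrsim(\sqrt K/u)^{|V_i|}$ points $(y,\lambda)\in\mathcal Y\times[K,2K]$ with
$$|y-y'|+|\lambda-\lambda'|/K\ge u/\sqrt K.\tag{6}$$
For each, put $b_j=K^{\omega_j}e^{y_j}$ and define $\beta_j>0$ and $\mu_j$ by
$$\beta_j^2/\beta_{0j}=b_j\mu_j,\qquad\mu_j=2\beta_j-\beta_{0j}+\lambda .$$
Solving the quadratic gives $\mu_j\asymp b_j+K$. With relative error $O(K^{-1/2})$, it also gives
$$\mu_j\approx4\beta_{0j}b_j\quad(j\in S),\qquad\mu_k\approx\lambda\quad(\omega_k\le0).\tag{7}$$

Since $\omega\in\mathcal W$, there is a vector $\varphi$ with $\omega_j=\varphi_j-\varphi_k$ on every arc $j\to k$ in $V_i$. Thus $(b_j\gamma_{jk})$ is diagonally conjugate to $(e^{y_j}\gamma_{jk})$. It has Perron root 1 and a right eigenvector $\eta$ with $|\log\eta_j|\le Cu$. The matrix $P_{jk}=b_j\gamma_{jk}\eta_k/\eta_j$ is stochastic, and its nonzero entries are bounded below.

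Let bars denote averages over two choices. Conjugation by $\operatorname{diag}\sqrt{\eta\eta'}$ turns $A(\beta,\beta')$ into
$$\bar\lambda I+\operatorname{diag}(\bar\mu)(R-I),\qquad R_{jk}=\sqrt{\mu_j\mu_j'P_{jk}P_{jk}'}\,\big/\,\bar\mu_j .$$
Row $j$ of $R$ has deficiency
$$1-\sum_kR_{jk}\gtrsim\log^2(\mu_j/\mu_j')+\sum_{k:P_{jk}>0}\log^2(P_{jk}/P_{jk}').$$
Round any cycle, $\log(P_{jk}/P'_{jk})$ and $y_j-y_j'$ have the same sum. A vector is determined linearly by its cycle sums and its coordinates in $S$. Hence, by (6) and (7), some row has deficiency $\gtrsim u^2/K$ when the choices differ.

The Perron vectors of $R$ have entries of comparable size, so its Perron root is at most $1-u^2/(CK)$. Applying the conjugated matrix to the right Perron vector, and using $\bar\mu_j\gtrsim K$, we obtain
$$[e^{sA(\beta,\beta')}]_{jk}\le L^Ce^{s(\bar\lambda-u^2/C)}.\tag{8}$$
When the choices coincide, $\operatorname{diag}(\mu)(P-I)$ generates an irreducible chain with rates in $[1,L^C]$. Forcing it along a prescribed route just before time $s$ shows that
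$$[e^{sA(\beta,\beta)}]_{jk}\ge L^{-C}e^{s\lambda}\qquad(s\ge T/2).\tag{9}$$

In particular $\|\rho\|\|\rho'\|\ge L^{-C}e^{\bar\lambda T}$. The part of (5) with $s\le T/2$ is at most $L^Ce^{\bar\lambda T/2+CK_{i-1}}$, which is negligible in comparison. By (8), (9) and Cauchy–Schwarz, the rest is at most $L^Ce^{-u^2/C}\|\rho\|\|\rho'\|$.

Finally, any $d$ consecutive jumps of the auxiliary chain include one from a state with $\omega_k\le0$, whose rate is at most $3K$. Its jump count is thus dominated by $d(1+\text{Poisson}(3KT))$, and the mean of its exponential is at most $e^{CK}$. The splitting used in (5) now gives (4). ∎

We complete the lower bound by the truncated second moment method (Ingster, 1997). Let $c<c'<\kappa(G)$ and $c_i=c'\kappa_i/\kappa(G)$. Draw the rates on $V_1,\dots,V_m$ in turn, uniformly from the choices in Lemma 3, and let $\rho_i$ be the ratio from $z_i$. Define $p_i$, and then $p$ and $\alpha$ (supported on the $z_i$), by
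$$n\alpha_{0z_i}p_i^2(\|\rho_i\|^2-1)=2c_iu,\qquad\frac{p\alpha_{z_i}}{1-p}=\frac{p_i\alpha_{0z_i}}{1-p_i}.$$
Then $np^2\to0$ and $np^2v_\theta\sim2c'u$.

If $r_\theta>0$, each singleton component is left at most once. So $\log r_\theta\le o(L)$ on $\{M\le L/u^2\}$. By (4), the complement contributes at most $e^{-L/(2u^2)}$ to $E_0s_\theta^2$. Hence $\theta\in\Theta_n$, and $2nh^2\ge cu$ by (2).

Since $np^2\to0$, giving the $n$ initial states their null law changes the distribution by $o(1)$ in total variation. Condition on these states, with $n_i\sim n\alpha_{0z_i}$ of them equal to $z_i$. Those $n_i$ paths have likelihood ratio $Z=\prod\{1+p_i(\rho_i-1)\}$. Paths from states other than the $z_i$ have their null law.

Fix the earlier rates, and index the $\mathcal N$ choices on $V_i$ by $k$. Outside the negligible set just considered, $p_i(\rho_i-1)$ is uniformly small. So under the $k$th alternative, $\log Z_k$ has mean $(c_i+o(1))u$ and variance $O(u)$. Take $c_i<c''<\kappa_i$ and put $\tilde Z_k=Z_k1\{Z_k\le L^{c''}\}$. Then
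$$E_0\tilde Z_k\to1,\qquad E_0\tilde Z_k^2\le L^{c''}=o(\mathcal N),\qquad E_0\tilde Z_k\tilde Z_l\le e^{Cu/L}\quad(k\ne l).$$
It follows that $\mathcal N^{-1}\sum_kZ_k\to1$ in $L^1$, uniformly in the earlier rates. Apply this for $i=m,m-1,\dots,1$. The average alternative is then within $o(1)$ of the null in total variation, so $c$ is undetectable.

### 3.2 Typical paths and the cost of a state

This subsection serves both Theorem 1 and Theorem 2. Let
$$\Omega=\Big\{\sum_{i=0}^M\big(1+\log^+(1/\xi_i)\big)\le7L\Big\},\qquad\Omega_\theta=\Omega\cap\{r_\theta\ge1/n\}.$$
By Dirichlet's integral, the exponential of half the displayed sum has null mean at most $\sum_mC^{m+1}/\Gamma((m+1)/2)<\infty$. Hence $P_0(\Omega^c)\le n^{-3}$.

Put $t_j=\log\beta_j$ and $B_j=\min(1+|t_j|,L)$, with the convention $0\cdot\infty=0$. A sojourn $\xi$ in $j$ satisfies $t_j^+\le\log^+(1/\xi)+\beta_j\xi/2$. So on $\Omega$ we have $\sum N_jt_j^+\le7L+\frac12\sum\beta_j\tau_j$. Combining this with $\log r_\theta\ge-L$ gives
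$$\sum_j\{\beta_j\tau_j+N_j(1+|t_j|)\}\lesssim L\quad\text{on }\Omega_\theta.\tag{10}$$
Sojourns in $\Omega$ last at least $n^{-7}$. There is thus a constant $C_0$ such that paths in $\Omega_\theta$ never visit a state with $t_j>C_0L$ and never leave a state with $t_j<-C_0L$.

We shall need nets for functions $\sqrt{\Phi(\ell_\theta)}$, with $\Phi$ as in Section 2.3 and $\ell_\theta$ equal to $\log r_\theta$ plus a constant. In each application the measure $d\nu=\Phi(\ell_\theta)\,dP_0$ will have bounded total mass and satisfy $\nu(\Omega_\theta^c)=o(1)$. The bounds on $(\log\Phi)'$ give the following comparison rule.

> **(C)** If a modification of a path multiplies $f_\theta$ by $q$ and lowers $\ell_\theta$ by at most a constant, then it multiplies the density of $\nu$ by $\gtrsim q$.

Call $j$ *fast* if $t_j>u^2$. For a fast $j$, halve every sojourn in $j$ and rescale all sojourns to total length $T$. This map is injective, with Jacobian at least $2^{-N_j-1}$. On $\Omega_\theta$ the rescaling factor is $1+O(Le^{-u^2})$, so $\log f_\theta$ and $\ell_\theta$ both rise by $\beta_j\tau_j/2+o(1)$. By (C),
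$$\int_{\Omega_\theta}2^{-N_j}e^{\beta_j\tau_j/2}\,d\nu\lesssim1 .$$
Thus $\beta_j\tau_j\le2N_j+u$ outside a set of $\nu$-mass $o(1)$. Together with (10), this shows that outside such a set
$$N_j+\beta_j\tau_j\lesssim u^2L/B_j\qquad\text{for all }j\in V.\tag{11}$$

Now group the parameters by the signs of the $t_j$, the values $\lfloor\log_2B_j\rfloor$, the set of $j$ with $|t_j|>C_0L$, and any fixed number of further yes-or-no properties. There are $u^{O(1)}$ groups, which we subdivide as described below.

We apply Lemma 2 to each subdivision. The set $D$ consists of the paths obeying the restrictions found for its members, with constants enlarged so that $\nu(D^c)=o(1)$ for all of them. The blocks always determine the initial state, so that $\alpha$ and the additive constant are absorbed in the $a_i$. Up to powers of $u$, the size of the net for a group is then a product of one factor per state, which we call its *cost*.

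* A state that is not visited on $D$ costs 1.
* If $0\le t_j\le C_0L$, subdivide by $\lfloor t_j\rfloor$, which takes $O(B_j)$ values. On each unit interval, (11) bounds the derivatives of $t_jN_j-e^{t_j}\tau_j$. The cost is $B_j\sqrt{L/B_j}=\sqrt{LB_j}$.
* If $t_j<0$, treat $-\beta_j\tau_j$ as a separate term with parameter $\beta_j\in[0,1]$, at bounded cost. The term $t_jN_j$ is absent if $t_j<-C_0L$. Otherwise, if $t_j$ is confined to an interval of length $R\ge1$, it costs $\sqrt{RL/B_j}$. We can always take $R=O(B_j)$, so the cost is at most $\sqrt L$.

### 3.3 Covering the effective range

By Lemma 1 and (2), it suffices to cover $\{s_\theta:\theta\in\Theta_n\setminus\mathcal U\}$ by $L^{\kappa(G)+o(1)}$ balls of any fixed radius. As $v_\theta\gtrsim1$ there, we may cover $r_\theta/\|r_\theta\|$ instead. Take $\Phi(\ell)=e^{2\ell}$ and $\ell_\theta=\log(r_\theta/\|r_\theta\|)$. Then $\nu$ is a probability measure. Since $r_\theta/\|r_\theta\|\le1+|s_\theta|$, the definition of $\Theta_n$ gives $\nu(\Omega_\theta^c)=o(1)$.

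The *type* $\mathbf n$ of a path consists of $z$ and the counts $(n_{jk})$. Write $\nu(\mathbf n)$ for the mass of all paths of that type. For a cycle $Z$ put
$$w(Z)=\sum_{j\in Z}\log\frac{\beta_j^2}{1+\beta_j}.$$

**Lemma 4.** *There is a constant $C_1$ such that the following hold for every type $\mathbf n$ occurring in $\Omega_\theta$.*

*(a) If $\mathbf n$ visits a state of $Z$, then $\nu(\mathbf n+Z)\ge L^{-C_1}e^{w(Z)}\nu(\mathbf n)$.*

*(b) If $\mathbf n$ uses each arc of $Z$ at least twice, then $\nu(\mathbf n)\le L^{C_1}e^{w(Z)}\nu(\mathbf n-Z)$.*

*Proof.* In both cases the new counts form a type, by Euler's criterion. In (b) they visit the same states. Apart from a factor depending only on $z$ and $\theta$, the mass $\nu(\mathbf n)$ is the product of the number of state sequences of that type, of $\prod(\beta_j^2\gamma_{jk}/\beta_{0j})^{n_{jk}}$, and of
$$I(T)=\int_{\xi_0+\dots+\xi_M=T}e^{-\sum_i\mu_i\xi_i}\,d\xi .$$
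Here $\mu_i=2\beta_j-\beta_{0j}$ for a sojourn in $j$, and $\mu_i=0$ in an absorbing state.

A state sequence is determined by its ordered lists of exits from each state. Any reordering that keeps the last exits in place is again a valid sequence; this is the classical count of Eulerian trails (see Whittle, 1955). As $M\lesssim L$, the number of sequences is within a factor $L^C$ of $\prod_j(N_j!/\prod_kn_{jk}!)$. Adding or removing a cycle therefore changes it by a factor of at most $L^C$.

By (10), $\mu_*=\min\mu_i$ lies in $[-C,CL]$. The function $J(t)=e^{\mu_*t}I(t)$ is nondecreasing, and $J(t)/t^M$ is nonincreasing. Adding a sojourn in $j$, with coefficient $\mu$, multiplies $I(T)$ by
$$\int_0^Te^{-(\mu-\mu_*)s}\,\frac{J(T-s)}{J(T)}\,ds .$$
This is always $\gtrsim1/\{L(1+\beta_j)\}$. If $j$ is already visited then $\mu\ge\mu_*$, and it is $\lesssim L/(1+\beta_j)$. Adding the states of $Z$ one at a time proves both claims. ∎

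Call $Z$ *heavy* if $w(Z)>(C_1+1)u$, *light* if $w(Z)<-(C_1+1)u$, and *balanced* otherwise. Include these labels in the grouping. Sum Lemma 4 over types. Outside a set of mass $o(1)$, a path visits no state of a heavy cycle, and there is no light cycle each of whose arcs it uses at least twice. Call a state *dead* if it lies on a heavy cycle or has $t_j>C_0L$. Dead states cost 1.

From the type of a remaining path, repeatedly remove, by some fixed rule, a cycle whose arcs are all used at least twice. Every removed cycle is balanced. The final type splits into a simple path and cycles, each of which contains an arc used only once. There are at most $d^2$ such cycles, so the number of possible final types is bounded. Take them as the blocks. On a block, $N=(N_j)$ is a fixed vector plus a combination of indicators of removed cycles.

Let $S$ be the set of non-dead states with $-C_0L\le t_j<0$. Let $\mathcal Z$ be the set of balanced cycles whose states are all non-dead with $|t_j|\le C_0L$; it contains every removed cycle. Fix a member $\theta^\circ$ of a subdivision, and for any other member let $\Delta=(t_j-t_j^\circ)_{j\in S}$.

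For non-dead states with $t_j\ge0$ we have $|t_j-t_j^\circ|\le1$. Balance therefore gives $\langle\Delta,1_{Z\cap S}\rangle=O(u)$ for all $Z\in\mathcal Z$. The orthogonal projection $\tilde\Delta$ of $\Delta$ on the span of these indicators thus has length $O(u)$. Also $\sum_{j\in S}(\Delta_j-\tilde\Delta_j)N_j$ is constant on each block, and can be absorbed in $a_i$. So we may take $R=O(u)$ for every state in $S$.

Put $\sigma_j=-1$ for dead states and $\sigma_j=\operatorname{sign}(t_j)\log(B_j)/u\in[-1,1]$ for the others. We have shown that state $j$ costs $L^{(1+\sigma_j)/2}$.

A cycle without dead states is not heavy, so on it $\sum t_j^+\le2\sum t_j^-+Cu$. Hence there is $\delta=O(\log u/u)$ such that, for each $y\in(0,1)$, every cycle through a state with $\sigma_j>y+\delta$ meets $F_y=\{k:\sigma_k<-y\}$. There are thus at most $\operatorname{ac}(F_y)$ such states. Integrating over $y$,
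$$\sum_j\sigma_j\le d\delta+\int_0^1\{\operatorname{ac}(F_y)-|F_y|\}\,dy\le2\kappa(G)-d+o(1).$$
The total cost is at most $L^{\kappa(G)+o(1)}$, which completes the proof of Theorem 1. ∎

## 4. Exact asymptotics for unrestricted speeds

Outside the effective range the score need not be approximately normal, and a few extreme paths may carry the signal. We deal with this by adding a test for outliers.

**Theorem 2.** *Over the whole of $\Theta$, every $c<\kappa(G)$ is undetectable and every $c>d-\frac12\operatorname{fvs}(G)$ is detectable. In particular, the detection boundary is $d$ if $G$ is acyclic. If $G$ is complete and $d\ge3$, the detection boundary is $d/2$.*

The lower bounds follow from Theorem 1. For the upper bounds, the parameters in $\mathcal U$ need only a bounded net, so let $\theta\notin\mathcal U$. Then $p_\theta\lesssim\sqrt{u/n}$. With $p'=p_\theta/(1-p_\theta)$,
$$\psi(y_\theta)=\sqrt{1-p_\theta}\,\psi(p'r_\theta)+\sqrt{1-p_\theta}-1 .$$
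It therefore suffices to cover $\sqrt{\Phi(\ell_\theta)}$, where
$$\Phi(\ell)=(n/u)\,\psi(e^\ell)^2,\qquad\ell_\theta=\log(p'r_\theta).$$
Here $(\log\Phi)'=1+(1+e^\ell)^{-1/2}\in[1,2]$, and $\nu$ has bounded mass. Since $\psi(y)^2\le\min(y,y^2)$ for $y\ge0$, we have $\nu(r_\theta<1/n)=o(1)$ and $\nu\le(n/u)p'P_\theta$.

### 4.1 Outliers and cycles of fast states

We construct a set $\mathcal R$ with $P_0(\mathcal R)=o(1/n)$ that contains $\Omega^c$ and every set $\{\ell_\theta\ge u^2/2\}$.

If $x\in\Omega$ and $\ell_\theta(x)\ge0$, then $x\in\Omega_\theta$. After enlarging $C_0$, (10) also gives $\log(p'\alpha_z)\ge-C_0L$. Clip each $t_j$ and $\log(p'\alpha_j)$ to $[-2C_0L,2C_0L]$, and round to a multiple of $1/L$. This divides the parameters into $L^C$ cells. By (10), $|\ell_\theta(x)-\ell_{\theta'}(x)|\le C$ for every $\theta'$ in the cell of $\theta$.

Let $\mathcal R$ be the union of $\Omega^c$ and the sets $\{\ell_{\theta'}\ge u^2/4\}$, for one $\theta'$ in each cell. Because $\nu$ is bounded, each of these sets has null probability $\lesssim(u/n)e^{-u^2/4}$. So $\mathcal R$ has the required properties.

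Reject whenever a path falls in $\mathcal R$. This detects all alternatives with $np_\theta P_\theta(\mathcal R)\ge\sqrt u$. We apply Lemma 1 to the remaining $\theta$. For these $\nu(\mathcal R)=o(1)$, so Section 3.2 applies.

By *inserting* a sojourn in a fast state $k$, we mean giving it any length up to $1/\beta_k$ and shrinking the old sojourns in proportion. On $\Omega_\theta$ the Jacobian is at least $1/2$. Provided the new state sequence is possible, $f_\theta$ gains a factor $\gtrsim\beta_k$, while $f_0$ changes by a bounded factor. Integration over the new length offsets the factor $\beta_k$.

Suppose that $j$ lies on a cycle $Z$ of fast states. In a path of $\Omega_\theta$ that visits $j$, insert one trip round $Z$ just before the first sojourn in $j$. This operation is injective and raises $\ell_\theta$ by at least $u^2$. By (C), the image of a set $E$ has mass $\gtrsim\nu(E)$.

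If $\ell_\theta\ge-u$ on $E$, the image lies in $\mathcal R$, so $\nu(E)=o(1)$. If $\ell_\theta<-u$ on $E$, the mass gains a further factor $\gtrsim e^u$, because $\Phi(\ell)\asymp(n/u)e^{2\ell}$ for $\ell\le0$. Again $\nu(E)=o(1)$.

Thus states on cycles of fast states cost 1. The other fast states span no cycle, so there are at most $d-\operatorname{fvs}(G)$ of them, and each costs at most $L$. Every remaining state costs at most $\sqrt L$. Lemma 1 now gives the general bound.

### 4.2 Complete graphs

If there is no fast state, or more than one, Section 4.1 gives a total cost of at most $L^{d/2+o(1)}$. Suppose that $j$ is the only fast state, and write $B=B_j$. We must save a factor $\sqrt B$ on the other states.

We may insert a sojourn in $j$ at any jump between two other states of $V$, and there are at least $M-2N_j-2$ such jumps. We may also insert it at any time during a sojourn in a state $k\ne j$ with $\beta_k\ge1$, which gives $f_\theta$ an extra factor $\beta_k$. Both operations raise $\ell_\theta$, and a new path arises in at most $N_j+1$ ways. By (C),
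$$\int_{\Omega_\theta}\frac{M+\sum_{k\ne j}\beta_k\tau_k}{N_j+1}\,d\nu\lesssim1 .$$
So outside a set of mass $o(1)$,
$$M+\sum_{k\ne j}\beta_k\tau_k\lesssim uL/B.\tag{12}$$

If some $k\ne j$ has $t_k\ge-u^2$, then by (12) it costs $\sqrt{L/B}$, as required. If some $t_k<-C_0L$, that state costs 1. Otherwise, since $d\ge3$, there are distinct states $k,l\ne j$ with $-C_0L\le t_k\le t_l<-u^2$.

Suppose that $t_l-t_k\le u^2$. Write
$$t_kN_k+t_lN_l=t_l(N_k+N_l)+(t_k-t_l)N_k .$$
The first term costs $\sqrt L$ by (11), and the second costs $\sqrt{L/B}$ by (12).

Suppose instead that $t_l-t_k>u^2$. In a path of $\Omega_\theta$ with $N_k\ge3$, relabel the second sojourn in $k$ as a sojourn in $l$. Separate it from any neighbouring sojourn in $l$ by inserting $j$. This operation raises $\ell_\theta$, is at most $O(L)$-to-one, and gives $f_\theta$ an extra factor $\gtrsim\beta_l/\beta_k>e^{u^2}$. Such paths therefore have mass $\lesssim Le^{-u^2}$. We can then let the blocks determine $N_k\in\{0,1,2\}$, so that $k$ costs 1.

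In every case the total cost is at most $L^{d/2+o(1)}$. This proves Theorem 2. ∎

## 5. The power of the log-likelihood ratio test

Let $\Lambda_n=\sup_{p,\theta}\sum_i\log\{1-p+pr_\theta(X_i)\}$, the statistic studied by Fitzpatrick and Stewart. In the two-state model their theorem places the critical value at $(1+o(1))\log\log n$, in agreement with $\kappa=1$. The agreement fails for complete graphs.

**Theorem 3.** *Let $G$ be complete with $d\ge3$, and suppose that an absorbing state can be reached. Let $q_n$ satisfy $P_0(\Lambda_n>q_n)\le a<1$. Take $\theta_1=(\alpha_0,2\beta_0)$, and let $g_1$ be the mixture with $2nh^2(p_1,\theta_1)=c\log\log n$, where $0<c<d-1$. Then, for every $\varepsilon>0$,*
$$\limsup_{n\to\infty}P_{g_1}(\Lambda_n>q_n+\varepsilon)\le a .$$

So the LRT, with its exact critical value raised by any fixed amount, has no power against a subpopulation moving at twice the usual speed. Yet once $c>d/2$, a single test detects *every* mixture at that distance.

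### 5.1 The critical value and bounded speeds

Suppose that state $d$ can lead directly to absorption. Consider paths that run through $1,2,\dots,d$ and are then absorbed, with the product of the $d$ sojourn times at most $\delta$. They have null probability $\gtrsim\delta\log^{d-1}(1/\delta)$. For $\delta=u/(nL^{d-1})$, the sample contains one with probability tending to 1. Take $p=1/n$, $\alpha=\alpha_0$, and $\beta_j$ equal to the reciprocal of its sojourn in $j$. This gives $\Lambda_n\ge\log(1/(n\delta))-C$, and hence
$$q_n\ge(d-1-o(1))u.\tag{13}$$

Let $\mathcal G_b$ be the set of mixtures with $\max_j\beta_j\le b$.

**Lemma 5.** *Let $u\le b\le n^7$. Under $g_1$, a maximum likelihood estimator $\hat g$ over $\mathcal G_b$ satisfies*
$$n\int(\sqrt{\hat g}-\sqrt{g_1})^2+\sum_i\log(\hat g/g_1)(X_i)=O_p(\log b).$$

*Proof.* By van de Geer (2000, Theorem 7.4 and Corollary 7.5), it suffices to cover each Hellinger ball in $\mathcal G_b$ of radius $\delta\ge n^{-1/2}$ around $g_1$ by $(b/\epsilon)^C$ brackets of Hellinger size $\epsilon\delta$, for $0<\epsilon<1$. Such a ball lies within distance $C\sqrt u\,\delta$ of $f_0$. As $b\ge u$, we may use balls centred at $f_0$ instead. Write $x=g/f_0$.

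For $\theta\in\mathcal U$ we have $x=1+\langle p(\theta-\theta_0),D_\theta\rangle$, where $D_\theta$ is an averaged gradient of $r$, and $p|\theta-\theta_0|\lesssim\delta$ by (1). Put grids of mesh $\epsilon$ on $\theta$ and on $p(\theta-\theta_0)/\delta$. Within a cell, $\sqrt x$ varies by at most $\epsilon\delta e^{C(M+1)}$, which suffices.

For $\theta\notin\mathcal U$ we have $p\lesssim\delta$ and $r_\theta\le\bar r=(Cb)^{M+1}$. Choose $b\le m\le(b/\epsilon)^C$ with $\|\bar r1\{M>m\}\|\le\epsilon$. Cut the range of $p/\delta$ into steps of length $\epsilon$. Cut the ranges of $p\alpha_j/\delta$ and of $\beta_j$ into $[0,\epsilon(Cb)^{-m-1}]$ and intervals whose endpoints have ratio $e^{\epsilon/m}$. This gives $(b/\epsilon)^C$ cells.

If $M\le m$, then within a cell either $pr_\theta\lesssim\epsilon\delta$ or $\log(pr_\theta)$ varies by $O(\epsilon)$. So, for a fixed member $x^\circ$ of the cell,
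$$|x-x^\circ|\lesssim\epsilon p^\circ r^\circ+\epsilon\delta+\delta\bar r1\{M>m\}.$$
If $p^\circ\le1/2$, divide by $\sqrt{x^\circ}$ and use $p^\circ r^\circ/\sqrt{x^\circ}\lesssim|\sqrt{x^\circ}-1|+p^\circ$. This gives a bracket of size $O(\epsilon\delta)$. If $p^\circ>1/2$ then $\delta\gtrsim1$, and $|\sqrt x-\sqrt{x^\circ}|^2\le|x-x^\circ|$ gives size $O(\sqrt\epsilon\,\delta)$. Replacing $\epsilon$ by $\epsilon^2/C$ finishes the proof. ∎

### 5.2 Proof of Theorem 3

Sample from $g_1$, and let $I$ index the paths drawn from the second component. Replace each of these by an independent null path $X_i^*$ with the same initial state. The result is a null sample; call its statistic $\Lambda_n^*$.

With probability tending to 1, every original path lies in $\Omega$. The likelihood is then nonincreasing in each $\beta_j\ge n^7$, so it has a global maximiser $(\hat p,\hat\theta)$ in $\mathcal G_{n^7}$. Put $\hat h=h(\hat p,\hat\theta)$. We claim that for $Y=L^2$ and for $Y=u^2$, with probability tending to 1,
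$$n\hat h^2+\Lambda_n\le Y\ \text{ and }\ \max_j\hat\beta_j>Y^{20}\quad\text{imply}\quad\Lambda_n\le\Lambda_n^*+\varepsilon.\tag{14}$$

Assume the premise. By (1), $\hat p\lesssim\sqrt{Y/n}$. Let $\hat\beta_k$ be the largest rate. Let $E$ be the event that one of the first two sojourns is completed and lasts at most $1/\hat\beta_k$. Then $P_0(E)\lesssim1/\hat\beta_k$. Since $G$ is complete,
$$\hat pP_{\hat\theta}(E)\gtrsim\omega:=\hat p\sum_j\hat\alpha_j\min(1,\hat\beta_j).$$
The fitted probability of $E$ exceeds $P_0(E)$ by at most $\hat h^2+2\hat h\sqrt{P_0(E)}$. Hence $\omega\lesssim n^{-1/2}Y^{-9}$.

Let $x_i=1-\hat p+\hat pr_{\hat\theta}(X_i)$ and $\pi_i=1-(1-\hat p)/x_i$. The likelihood equations, which remain valid when a parameter is zero, give
$$\sum_i\frac1{x_i}=n,\qquad\sum_{i:z(X_i)=j}\pi_i=n\hat p\hat\alpha_j,\qquad\sum_i\pi_iN_j(X_i)=\hat\beta_j\sum_i\pi_i\tau_j(X_i).$$
Call a path a *mover* if it jumps. The movers that start from $j$ have total weight $\sum\pi_i\le n\hat p\min(\hat\alpha_j,T\hat\beta_j)\lesssim n\sqrt{\hat p\omega}$. Also $\Lambda_n=\sum(\log x_i+1/x_i-1)\gtrsim\sum(1-1/x_i)^2$, since $x_i\ge1/2$. Therefore
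$$\sum_{\text{movers}}\pi_i\lesssim\sqrt n\,Y^{-4},\qquad\sum_i\pi_i^2\lesssim Y .$$

Given the original sample, $i\in I$ has probability at most $2p_1r_{\theta_1}(X_i)$. Use $r\le Y^2+r^2/Y^2$, Cauchy–Schwarz and $\sum_ir_{\theta_1}(X_i)^4=O_p(n)$. The total weight of the movers in $I$ then has conditional mean $O_p(p_1\sqrt n\,Y^{-3/2})=o_p(1)$.

Put $\zeta=\log\{1+\hat pr_{\hat\theta}/(1-\hat p)\}\ge0$. Evaluating the likelihood of the null sample at $(\hat p,\hat\theta)$ gives
$$\Lambda_n-\Lambda_n^*\le\sum_{i\in I}\{\zeta(X_i)-\zeta(X_i^*)\}.$$
As $\zeta(X_i)=-\log(1-\pi_i)$, the movers among the $X_i$ contribute $o_p(1)$. Within $I$, the path that stays at $j$ has limiting frequency $\alpha_{0j}e^{-2\beta_{0j}T}$ among the $X_i$, and the larger frequency $\alpha_{0j}e^{-\beta_{0j}T}$ among the $X_i^*$. So with probability tending to 1, the remaining terms have a nonpositive sum. This proves (14).

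Under $g_1$ we have $\sum\log(g_1/f_0)(X_i)=(c+o_p(1))u$. We now apply Lemma 5 three times on the event $\Lambda_n>\Lambda_n^*+\varepsilon$, discarding events of vanishing probability.

1. With $b=n^7$, it gives $n\hat h^2+\Lambda_n\le L^2$. By (14), the maximiser lies in $\mathcal G_{L^{40}}$.
2. With $b=L^{40}$, it gives $n\hat h^2+\Lambda_n\le u^2$. By (14), the maximiser lies in $\mathcal G_{u^{40}}$.
3. With $b=u^{40}$, it gives $\Lambda_n=(c+o_p(1))u$, which is less than $q_n$ by (13).

Hence $P_{g_1}(\Lambda_n>q_n+\varepsilon)\le P(\Lambda_n^*>q_n)+o(1)\le a+o(1)$. ∎

## 6. Concluding remarks

The proofs show where the LRT loses efficiency. A single null path that passes quickly through every state pushes the critical value up to at least about $(d-1)\log\log n$. A real subpopulation with those speeds would, however, also produce paths that go round a fast cycle once more. Such paths are so rare under the null hypothesis that the test of Section 4.1 catches them at no cost in size. Screening for them separately leaves only the smaller price $d/2$.

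Several questions remain open. We have treated the simple null hypothesis; the lower bounds apply equally when $\theta_0$ is unknown, but our tests use its value. For graphs not settled by Theorem 2, the unrestricted problem is only bracketed between $\kappa(G)$ and $d-\frac12\operatorname{fvs}(G)$, and we do not claim that either end is sharp. Finally, these are first-order statements on the scale $\log\log n$. They rank tests asymptotically, and do not replace simulation for calibrating a test at a given sample size.

## References

Albert, A. (1962). Estimating the infinitesimal generator of a continuous time, finite state Markov process. *Ann. Math. Statist.*, 33, 727–753.

Azaïs, J.-M., Gassiat, E., & Mercadier, C. (2006). Asymptotic distribution and local power of the log-likelihood ratio test for mixtures: bounded and unbounded cases. *Bernoulli*, 12, 775–799.

Cai, T. T., & Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. *IEEE Trans. Inform. Theory*, 60, 2217–2232.

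Donoho, D., & Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 32, 962–994.

Fitzpatrick, M., & Stewart, M. (2021). Asymptotics for Markov chain mixture detection. arXiv:2111.12224.

Frydman, H. (2005). Estimation in the mixture of Markov chains moving with different speeds. *J. Amer. Statist. Assoc.*, 100, 1046–1053.

Frydman, H., & Surya, B. (2021). Statistical inference for a mixture of Markov jump processes. arXiv:2103.02755.

van de Geer, S. A. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.

Hall, P., & Stewart, M. (2005). Theoretical analysis of power in a two-component normal mixture model. *J. Statist. Plann. Inference*, 134, 158–179.

Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II (pp. 807–810). Wadsworth.

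Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*, 6, 47–69.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations* (pp. 85–103). Plenum.

Kotekal, S. (2021). Statistical limits of sparse mixture detection. arXiv:2104.02507.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1, 38–53.

Liu, X., Pasarica, C., & Shao, Y. (2003). Testing homogeneity in gamma mixture models. *Scand. J. Statist.*, 30, 227–239.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29, 341–346.

Scheinerman, E. R., & Ullman, D. H. (1997). *Fractional Graph Theory*. Wiley.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.*, 24, 2477–2498.

Whittle, P. (1955). Some distribution and moment formulae for the Markov chain. *J. Roy. Statist. Soc. Ser. B*, 17, 235–242.
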